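\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{\Large\bf Attitude Observer with Unknown Time-Varying Reference Directions:\\ Five Landmarks Are Necessary and Generically Sufficient to Cover Every Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies the estimation of attitude and gyro bias from continuous, noise-free lines of sight to known landmarks. Neither the position nor the velocity of the vehicle is available, so the reference directions are unknown. We show that five lines of sight yield, through a multilinear identity, a vector that is known in both the inertial frame and the body-fixed frame. Under an explicit condition that holds for almost every arrangement of five landmarks, this vector never vanishes, and the attitude is the unique minimizer of a known convex quadratic function. The resulting observer converges from every initial estimate, along every motion with bounded velocities in a compact set that avoids the landmarks. The convergence is exponential when the gain is large enough. Conversely, every arrangement of four landmarks admits two resting poses with different attitudes and identical measurements, so no estimator has this property with fewer than five.
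\end{abstract}

\section{Introduction}

Attitude observers usually compare directions measured in the body-fixed frame with reference directions known in the inertial frame. The complementary filter on the special orthogonal group~\cite{Mahony} does so for fixed references. Time-varying references are treated in~\cite{Trumpf} for an unbiased gyro, and in~\cite{Grip} with a projected bias estimate. Gamagedara, Lee and Chang~\cite{GLC} proved that the unmodified filter is locally exponentially stable if its gain is large relative to the rate of change of the references. Global convergence is possible when the observer state is allowed to leave the group~\cite{Batista,Martin,ChangLee}.

The motivation in~\cite{GLC} is indoor operation with visual landmarks. There, a reference direction is the line of sight from the vehicle to a landmark, so it is known only if the position is known. In the experiment of~\cite{GLC}, the position comes from a motion capture system, which also measures the attitude. This paper asks when that external information can be removed.

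Existing observers for landmark bearings estimate the translation as well, using additional sensors. The Riccati observers of~\cite{HamelSamson} use the linear velocity and converge locally. The observer of~\cite{Wang} is almost globally stable, with an accelerometer and an unbiased gyro. Alternatively, each pair of bearings gives a scalar constraint on the attitude that does not involve the position~\cite{Ke}. For scalar measurements with a biased gyro, local exponential stability is shown in~\cite{Melis}.

Another option is to solve the perspective-$n$-point problem at every instant~\cite{Quan,EPnP,Lehavi} and filter the result. This succeeds wherever the solver returns the true pose. The pose can be ambiguous when the camera and the landmarks lie on a classical critical curve, the horopter~\cite{Wrobel}. A parameter count suggests that five generic points avoid these curves. For four generic points, camera positions with a singular Jacobian were found by computer algebra in~\cite{Pascual}.

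Here we show that a reference direction can be computed from the measurements themselves. A linear dependence among the measured directions cancels the position and leaves the attitude multiplied by a symmetric matrix. The commutator of two such matrices can be evaluated in both frames, and so it acts as an ordinary vector measurement. We give a test on five landmarks under which this vector is nonzero at every position. It leads to a quadratic error function, for which the Lyapunov argument of~\cite{GLC} becomes global.

The contributions are this identity, the test, a globally convergent observer that needs no translational information and no pose solver, and a proof that four landmarks never suffice, without any genericity assumption. We also describe a region in which four landmarks allow the observer of~\cite{GLC} itself to run without the position.

\section{Problem Formulation}

\subsection{Mathematical Preliminaries}

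We write $\langle A,B\rangle=\tr(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. The attitude $R\in\SO$ maps body-fixed coordinates to inertial coordinates. The hat map is defined by $\hat uv=u\times v$, and $\vee$ is its inverse. For $u,v\in\Re^3$, $A\in\Re^{3\times3}$ and symmetric $S$,
\begin{gather}
(vu^T-uv^T)^\vee=u\times v,\qquad R\hat uR^T=(Ru)^\wedge,\label{eqn:hat1}\\
\langle A,\hat u\rangle=u\cdot(A-A^T)^\vee,\label{eqn:hat2}\\
\hat uS+S\hat u=\{((\tr S)I-S)u\}^\wedge.\label{eqn:hat3}
\end{gather}
Proofs of the lemmas and theorems are collected in the Appendix.

\subsection{Attitude Observer Design Problem}

The attitude and the gyro measurement $\Omega_z$ satisfy
\begin{equation}
\dot R=R\hat\Omega,\qquad \Omega_z=\Omega+\gamma,
\end{equation}
where $\gamma\in\Re^3$ is an unknown constant bias. There are $n$ distinct, labeled landmarks at known locations $x_1,\ldots,x_n\in\Re^3$. A vehicle at the position $x(t)$ measures
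\begin{equation}
b_i=R^Ts_i,\quad s_i=\frac{x_i-x}{r_i},\quad r_i=\|x_i-x\|.
\end{equation}
The position is unknown, and therefore so are $s_i$ and $r_i$. By a \emph{position} we always mean a point other than a landmark.

\begin{assumption}\label{as:motion}
The angular velocity $\Omega$ and the velocity $\dot x$ are continuous and bounded, and $x(t)$ stays in a compact set $K$ of positions.
\end{assumption}

No excitation is assumed, and the vehicle may be at rest. We wish to estimate $R$ and $\gamma$ from $\Omega_z$ and the $b_i$ along every such motion.

The observer uses five landmarks. If no four of them are coplanar, there is a nonzero $\mu\in\Re^5$, unique up to scale, with $\sum_i\mu_i=0$ and $\sum_i\mu_ix_i=0$. Define
\begin{equation}
S=\sum_{i=1}^5\mu_ix_ix_i^T,\quad
\Delta=\sum_{i=1}^5\mu_i\det[x_i,Sx_i,S^2x_i].
\end{equation}

\begin{assumption}\label{as:map}
There are five landmarks, no four are coplanar, $\Delta\ne0$, and $\det((\tr S)I-S)\neq0$.
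\end{assumption}

This assumption concerns only the map, so it is checked once. Taking the $\mu_i$ to be signed volumes, it states that a polynomial in the landmark coordinates is nonzero. Section~\ref{sec:NE} gives an arrangement where it holds. Hence it holds on an open dense set of full measure.

\section{Attitude Observer without Position}

\subsection{Computed Reference Direction}

Call $w\in\Re^n$ \emph{balanced} if $\sum_iw_ib_i=0$. Balanced weights are found from the measurements, and they may have either sign. Define
\begin{equation}
M(w)=\sum_{i=1}^nw_ix_ib_i^T,\quad G(w)=\sum_{i=1}^nw_ir_is_is_i^T.
\end{equation}
The matrix $M(w)$ is measured, while the symmetric matrix $G(w)$ is defined through the unknown position.

For $n=5$ and $i<j$, let $\pi_{ij}=(-1)^{i+j}\det[b_k,b_l,b_m]$, where $k<l<m$ are the other three indices. Define
\begin{align}
s_*&=\sum_{i<j}\pi_{ij}\,(b_i\cdot b_j)\;x_i\times x_j,\label{eqn:s}\\
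b_*&=\sum_{i<j}\pi_{ij}\,(x_i\cdot x_j)\;b_i\times b_j.\label{eqn:b}
\end{align}
Both vectors are linear in each $b_i$, and they are computed without $x$ or $R$.

\begin{lemma}\label{lem:id}
The following hold at every position.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $w$ is balanced, then $M(w)=G(w)R$.
\item For any five landmarks,
\begin{equation}
b_*=R^Ts_*.\label{eqn:id}
\end{equation}
\item Under Assumption~\ref{as:map}, $s_*\neq0$.
\end{enumerate}
\end{lemma}

Thus five lines of sight with unknown references provide one vector measurement with a known, time-varying reference. It can be supplied to any observer designed for such measurements.

\subsection{Error Variables}

Let $X\in\Re^{3\times3}$ and $\bar\gamma\in\Re^3$ be the observer states, with errors
\begin{equation}
E=XR^T-I,\qquad e_\gamma=\gamma-\bar\gamma.
\end{equation}
The attitude estimate $\bar R\in\SO$ is any rotation nearest to $X$. The triangle inequality gives $\|\bar R-R\|\le2\|X-R\|=2\|E\|$.

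From \eqref{eqn:id}, $Rb_*=s_*$ and $R\hat b_*=\hat s_*R$. Also, $x_{ij}=x_i-x_j$ lies in the span of $s_i$ and $s_j$. With $b_{ij}=b_i\times b_j$, this gives the known constraint $x_{ij}^TRb_{ij}=0$~\cite{Ke}. All of these equations are linear in $R$, and we collect them in the error function
\begin{align}
\Psi(X,t)&=\tfrac12\|Xb_*-s_*\|^2+\tfrac12\|X\hat b_*-\hat s_*X\|^2\nonumber\\
&\quad+\tfrac12\sum_{i<j}(x_{ij}^TXb_{ij})^2.\label{eqn:Psi}
\end{align}
With $N=X\hat b_*-\hat s_*X$, its gradient with respect to $X$ is
\begin{align}
\nabla\Psi&=(Xb_*-s_*)b_*^T+\hat s_*N-N\hat b_*\nonumber\\
&\quad+\sum_{i<j}(x_{ij}^TXb_{ij})\,x_{ij}b_{ij}^T.
\end{align}

\begin{lemma}\label{lem:Psi}
The error function has the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item There is a self-adjoint, positive-semidefinite operator $L(x)$ on $\Re^{3\times3}$, which is a smooth function of the position alone, such that
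\begin{equation}
\Psi=\tfrac12\langle E,LE\rangle,\qquad\nabla\Psi=(LE)R.\label{eqn:L}
\end{equation}
\item Under Assumption~\ref{as:map}, $L(x)$ is positive-definite at every position.
\item Suppose instead that $n=4$ and that the direction of gravity $e_3$ is measured, and put $(s_*,b_*)=(e_3,R^Te_3)$ in \eqref{eqn:Psi}. Assume that the landmarks are not coplanar, that no three have the same height, and that their horizontal projections do not lie on one circle or line. Then (i) holds, and $L(x)$ is positive-definite at every position.
\end{enumerate}
\end{lemma}

Under Assumptions~\ref{as:motion} and~\ref{as:map}, compactness gives constants $0<c_1\le c_2$ and $d\ge0$ such that, for all $E$ and all $t\geq0$,
\begin{equation}
\begin{gathered}
c_1\|E\|^2\le\langle E,LE\rangle\le c_2\|E\|^2,\\
|\langle E,\dot LE\rangle|\le d\|E\|^2.
\end{gathered}\label{eqn:bounds}
\end{equation}

\subsection{Attitude and Bias Observer}

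For constants $k_\gamma>0$ and $k_a\ge0$, and an initial gain $k_R(0)>0$, consider
\begin{align}
\dot X&=X(\Omega_z-\bar\gamma)^\wedge-k_R\nabla\Psi,\label{eqn:obs1}\\
\dot{\bar\gamma}&=k_\gamma(X^T\nabla\Psi-\nabla\Psi^TX)^\vee,\label{eqn:obs2}\\
\dot k_R&=k_a\|\nabla\Psi\|^2.\label{eqn:obs3}
\end{align}
The use of an ambient linear space follows~\cite{Batista,Martin,ChangLee}. Equation \eqref{eqn:obs3} is a standard high-gain adaptation~\cite{Ilchmann}. It is included because $c_1$ and $d$ depend on the unknown motion.

\begin{theorem}\label{thm:obs}
Suppose that Assumptions~\ref{as:motion} and~\ref{as:map} hold, and let $z=(\|E\|,\|e_\gamma\|)$. In both of the following cases, every solution of \eqref{eqn:obs1}--\eqref{eqn:obs3} exists for all $t\ge0$ and is bounded.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $k_a>0$, then $z(t)\to0$ from every initial estimate.
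\item If $k_a\geq0$ and $k_R(0)>d/(2c_1^2)$, then for every $r>0$ there are $\beta,\sigma>0$ such that
\begin{equation}
\|z(t)\|\le\beta\|z(0)\|e^{-\sigma t}
\end{equation}
whenever $\|z(0)\|\le r$.
\end{enumerate}
The same conclusions hold when Assumption~\ref{as:map} is replaced by the setting of Lemma~\ref{lem:Psi}(iii).
\end{theorem}

The observer does not reconstruct the attitude from each set of measurements. If that is acceptable, one may instead solve the linear equation $\nabla\Psi=0$, whose only solution is $R$ at every position. Using $\frac12\|X-R\|^2$ as the error function then gives \eqref{eqn:bounds} with $d=0$. In that case (ii) holds for all positive gains, with no bound on the translation.

\subsection{Fewer than Five Landmarks}

Without an additional reference such as gravity, the number five cannot be reduced by any choice of landmarks or of the estimator.

\begin{theorem}\label{thm:four}
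For every arrangement of at most four landmarks, there are two poses $(R,x)$ and $(R',x')$ with $R\neq R'$ that give the same $b_1,\ldots,b_n$. Consequently, no estimator based on $\Omega_z$ and the $b_i$ converges to the attitude along all motions satisfying Assumption~\ref{as:motion}, even if $\gamma$ is known. For two landmarks, this remains true when the direction of gravity is also measured.
\end{theorem}

The last statement covers the sensors of the experiment in~\cite{GLC}. Four landmarks are nevertheless useful in a restricted region, which can be recognized from the measurements.

\begin{theorem}\label{thm:hull}
Consider four non-coplanar landmarks and a position $x$ on none of the planes through three of them. There is a unique balanced $w$ with $\|w\|=1$ and $\det M(w)>0$, and the following are equivalent:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item $G(w)$ is positive-definite;
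\item at most one $w_i$ is negative;
\item one of $x,x_1,\ldots,x_4$ is interior to the tetrahedron formed by the other four.
\end{enumerate}
When they hold, $R$ is the orthogonal polar factor of $M(w)$.
\end{theorem}

Condition (iii) covers a vehicle surrounded by landmarks, and also a camera facing a protruding corner. In this region, let $\bar R\in\SO$ evolve by the observer of~\cite{Mahony,GLC},
\[
\dot{\bar R}=\bar R(\Omega_z-\bar\gamma-k_Re_R)^\wedge,\qquad\dot{\bar\gamma}=k_\gamma e_R,
\]
with constant gains and with the landmark locations in place of the reference directions. By Lemma~\ref{lem:id}(i),
\[
e_R=\sum_{i=1}^4w_i\,\bar R^Tx_i\times b_i=(R^TG\bar R-\bar R^TGR)^\vee,
\]
which is exactly the error vector of~\cite{GLC} for $G=G(w)$. Theorem~1 of~\cite{GLC} gives local exponential stability when $\Omega$ is bounded, the second largest eigenvalue of $G$ is at least $c_G>0$, $\|\dot G\|\le d_G$, and $k_R>2d_G/c_G^2$. Such $c_G$ and $d_G$ exist under Assumption~\ref{as:motion} if $K$ lies in the region (iii).

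To summarize: (i) five lines of sight contain a vector measurement with a computable reference; (ii) for five landmarks passing an explicit test, attitude and bias are estimated globally along every motion satisfying Assumption~\ref{as:motion}; (iii) this is impossible with any four landmarks alone; (iv) in the region of Theorem~\ref{thm:hull}, four are enough for the local result of~\cite{GLC}. Measurement noise and loss of visibility are not analyzed here.

\section{Numerical Example}\label{sec:NE}

The following values are exact calculations. Take
\begin{gather*}
x_1=(1,2,3),\quad x_2=(1,-2,-3),\quad x_3=(-1,2,-3),\\
x_4=(-1,-2,3),\quad x_5=(0,0,0).
\end{gather*}
No four are coplanar. With $\mu=(1,1,1,1,-4)$, we have $S=\mathrm{diag}(4,16,36)$, $\Delta=184320$ and $\det((\tr S)I-S)=41600$. Thus Assumption~\ref{as:map} holds. At $x=(\xi_1,\xi_2,\xi_3)$, the computed reference is
\[
s_*=\frac{96}{r_1r_2r_3r_4r_5}
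\begin{bmatrix}30\xi_1-5\xi_2\xi_3\\ 8\xi_1\xi_3-12\xi_2\\ 2\xi_3-3\xi_1\xi_2\end{bmatrix}.
\]
The polynomial vector vanishes exactly at the five landmarks. For instance, at $x=(1,0,0)$, equations \eqref{eqn:s} and \eqref{eqn:b} give $s_*=Rb_*=(2880,0,0)/(r_1\cdots r_5)$.

To illustrate Theorem~\ref{thm:four}, take the four landmarks $(0,\pm1,0)$ and $(-1,0,\pm1)$. Let $Q$ be the rotation about $e_3$ through $\arccos\frac45\approx36.9^\circ$. The poses $(Q,(\frac45,\frac35,0))$ and $(I,(\frac45,-\frac35,0))$ give identical measurements.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:id}}

(i) Substitute $x_i=x+r_is_i$ into $M(w)$. The term $x(\sum_iw_ib_i)^T$ vanishes, and $b_i^T=s_i^TR$.

(ii) If the $b_i$ do not span $\Re^3$, then $s_*=b_*=0$. Otherwise, the balanced weights form a two-dimensional space. Extend $\pi_{ij}$ to a nonzero skew-symmetric matrix. Cramer's rule gives $\sum_j\pi_{ij}b_j=0$, so its rows are balanced. Therefore $\pi_{ij}=w_iw_j'-w_jw_i'$ for some basis $w,w'$ of the balanced weights.

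Write $M,G$ and $M',G'$ for the corresponding matrices. By \eqref{eqn:hat1} and (i),
\begin{align}
\hat s_*&=\sum_{i,j}w_iw_j'(b_i\cdot b_j)(x_jx_i^T-x_ix_j^T)\nonumber\\
&=M'M^T-MM'^T=G'G-GG',\label{eqn:comm}\\
\hat b_*&=\sum_{i,j}w_iw_j'(x_i\cdot x_j)(b_jb_i^T-b_ib_j^T)\nonumber\\
&=M'^TM-M^TM'=R^T(G'G-GG')R.\nonumber
\end{align}
This shows \eqref{eqn:id}.

(iii) Choose $\lambda\in\Re^5$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ix_i=x$. The vectors $(\mu_ir_i)$ and $(\lambda_ir_i)$ form a basis of the balanced weights. Their matrices $G$ are $S$ and
\[
H=\sum_i\lambda_ix_ix_i^T-xx^T.
\]
A change of basis multiplies the commutator \eqref{eqn:comm} by a nonzero determinant. Hence $s_*=0$ if and only if $SH=HS$.

Rotate the inertial coordinates $\xi_1,\xi_2,\xi_3$ so that $S=\mathrm{diag}(\sigma_1,\sigma_2,\sigma_3)$. For a function $f$, write $\mu[f]=\sum_i\mu_if(x_i)$. By the Vandermonde formula,
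\begin{equation}
\Delta=\kappa\prod_{j<k}(\sigma_k-\sigma_j),\qquad\kappa=\mu[\xi_1\xi_2\xi_3].\label{eqn:kappa}
\end{equation}
Thus the $\sigma_j$ are distinct and $\kappa\ne0$.

A function agrees with an affine function on the landmarks exactly when $\mu[f]=0$. For $\{j,k,l\}=\{1,2,3\}$ we have $\mu[\xi_k\xi_l]=S_{kl}=0$. So there is an affine function $\ell_j$ such that
\[
f_j=\xi_k\xi_l-\ell_j
\]
vanishes at the landmarks. It follows that $H_{kl}=-f_j(x)$.

Suppose that $s_*=0$. Then $H$ is diagonal, so $f_1,f_2,f_3$ also vanish at $x$. Let $a_j$ be the coefficient of $\xi_j$ in $\ell_j$. Since $\kappa=\mu[\xi_j\ell_j]=a_j\sigma_j$, we have $a_j\neq0$. For $j=2,3$, the polynomial
\[
g_j=\xi_1f_1-\xi_jf_j=\xi_j\ell_j-\xi_1\ell_1
\]
is quadratic, with square terms $a_j\xi_j^2-a_1\xi_1^2$. Therefore $f_1,f_2,f_3,g_2,g_3$ are five linearly independent quadratics that vanish at the six points $x,x_1,\ldots,x_5$.

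We show that these six points impose independent conditions on the ten-dimensional space of polynomials of degree at most two. This leaves only four dimensions, which is a contradiction.

For each landmark, two planes cover the other four landmarks and miss it. It remains to cover all five landmarks by two planes that miss $x$. Any four landmarks have a face plane that misses $x$, so at least two different triples span planes that miss $x$. Two lines through pairs of landmarks are skew or meet only at a landmark, so $x$ lies on at most one such line. For one of the two triples, the line through the remaining pair therefore misses $x$, and it lies in a plane that misses $x$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:Psi}}

(i) Substituting $X=(I+E)R$ into \eqref{eqn:Psi},
\begin{align*}
2\Psi&=\|Es_*\|^2+\|E\hat s_*-\hat s_*E\|^2\\
&\quad+\sum_{i<j}\{x_{ij}^TE(s_i\times s_j)\}^2.
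\end{align*}
The vector \eqref{eqn:s} is unchanged when every $b_i$ is replaced by $s_i$. So this quadratic form depends only on $x$, and smoothly. The gradient formula holds because $X\mapsto XR^T$ is an isometry.

(ii) Suppose that $\Psi=0$ for some $E\ne0$. Let $v=s_*/\|s_*\|$ and $P=I-vv^T$. Since $E$ commutes with $\hat v$ and $Ev=0$,
\begin{equation}
E=\alpha P+\beta\hat v,\qquad(\alpha,\beta)\ne(0,0).\label{eqn:Eform}
\end{equation}
Put $y_i=x_i-x$ and $u_i=E^Ty_i$, so that $(u_i-u_j)\cdot(y_i\times y_j)=0$ for all $i,j$. We claim that there are $u_0\in\Re^3$ and real numbers $\rho_i$ with
\begin{equation}
E^Ty_i=u_0+\rho_iy_i\quad\text{for all }i.\label{eqn:conc}
\end{equation}
The landmarks are not coplanar, so we may assume that $y_1,y_2,y_3$ is a basis. In this basis, $u_1$ and $u_2$ have the same third coordinate, and similarly for the other two pairs. These three common coordinates define $u_0$, and \eqref{eqn:conc} follows for $i\le3$. For $k>3$, we get $(u_k-u_0)\cdot(y_i\times y_k)=0$ for $i\le3$. Hence $y_k\times(u_k-u_0)=0$, which proves the claim.

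Since $\sum_i\mu_iy_i=0$ and $S=\sum_i\mu_iy_iy_i^T$, the matrix $E^TS=\sum_i\mu_i\rho_iy_iy_i^T$ is symmetric. That is, $E^TS=SE$. Applying this to $v$ gives $E^TSv=0$. The kernel of $E^T$ is spanned by $v$, so $v$ is an eigenvector of $S$, and $PS=SP$. By \eqref{eqn:hat3},
\[
0=SE-E^TS=\beta\{((\tr S)I-S)v\}^\wedge.
\]
Assumption~\ref{as:map} gives $\beta=0$, and we may rescale so that $E=P$. Then \eqref{eqn:conc} reads
\[
(1-\rho_i)Py_i=Pu_0,\qquad\rho_i\,v\cdot y_i=-v\cdot u_0.
\]

If $Pu_0\ne0$, every $Py_i$ is a multiple of $Pu_0$, and the landmarks are coplanar. So $Pu_0=0$, and each landmark satisfies $Py_i=0$ or $v\cdot y_i=-v\cdot u_0$. Because the $\sigma_j$ are distinct, $v$ lies along one of the coordinate axes used in \eqref{eqn:kappa}. Hence a product $(\xi_1-p_1)(\xi_2-p_2)(\xi_3-p_3)$, with constants $p_j$, vanishes at every landmark. The functional $\mu[\cdot]$ annihilates affine functions and the products $\xi_j\xi_k$ with $j\ne k$. Applying it gives $\kappa=0$, which is a contradiction.

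(iii) The proof of (i) and equations \eqref{eqn:Eform} and \eqref{eqn:conc} carry over with $v=e_3$. Write $y_k=(\zeta_k,\eta_k)$ and $u_0=(\zeta_0,\eta_0)$ in $\mathbb C\times\Re$, and let $\omega=\alpha-\ii\beta\neq0$. Then
\[
(\omega-\rho_k)\zeta_k=\zeta_0,\qquad\rho_k\eta_k=-\eta_0.
\]
If $\zeta_0\ne0$, the $\zeta_k$ lie on a M\"obius image of the real line, which is a circle or a line. This is excluded, so $\zeta_0=0$. The $\zeta_k$ are distinct, since any three points lie on a circle or a line. Thus three of them are nonzero. These have $\rho_k=\omega$, and hence the same height, which is also excluded. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:obs}}

We use only \eqref{eqn:L}, \eqref{eqn:bounds} and the bound on $\Omega$. The Lyapunov function and its cross term are adapted from~\cite{GLC}. From \eqref{eqn:obs1},
\begin{equation}
\dot E=X\hat e_\gamma R^T-k_RLE=(I+E)(Re_\gamma)^\wedge-k_RLE.\label{eqn:Edot}
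\end{equation}
Let $V_0=\Psi+\|e_\gamma\|^2/(2k_\gamma)$. Then
\begin{align*}
\dot V_0&=\langle X^T\nabla\Psi,\hat e_\gamma\rangle-\frac{e_\gamma\cdot\dot{\bar\gamma}}{k_\gamma}\\
&\quad-k_R\|LE\|^2+\tfrac12\langle E,\dot LE\rangle.
\end{align*}
The first two terms cancel by \eqref{eqn:hat2} and \eqref{eqn:obs2}. As $\|LE\|\ge c_1\|E\|$, we obtain on the whole state space
\begin{equation}
\dot V_0\le-(k_R-k_0)\|LE\|^2,\qquad k_0=\frac d{2c_1^2}.\label{eqn:V0}
\end{equation}

In case (i), the function $V_1=V_0+(k_R-k_0-1)^2/(2k_a)$ satisfies $\dot V_1\le-\|LE\|^2$. In case (ii), $k_R$ is nondecreasing, so $V_0$ is nonincreasing and
\[
\int_0^t\|LE\|^2\,d\tau\le\frac{V_0(0)}{k_R(0)-k_0}.
\]
In both cases $E$, $e_\gamma$ and $k_R$ are bounded, the solution exists for all time, and $\|E\|^2$ is integrable. In case (ii), these bounds are uniform over $\|z(0)\|\le r$.

Next, let $U=-\langle E,(Re_\gamma)^\wedge\rangle$, so that $|U|\le\sqrt2\|E\|\|e_\gamma\|$. By \eqref{eqn:Edot},
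\begin{align*}
\dot U&=-2\|e_\gamma\|^2-\langle E(Re_\gamma)^\wedge-k_RLE,(Re_\gamma)^\wedge\rangle\\
&\quad-\langle E,\{R(\Omega\times e_\gamma-\dot{\bar\gamma})\}^\wedge\rangle.
\end{align*}
On the bounded set found above, $\|\dot{\bar\gamma}\|$ is at most a constant times $\|E\|$. The two inner products are therefore at most a constant times $\|E\|\|e_\gamma\|+\|E\|^2$ in magnitude. Young's inequality gives a constant $C$ with
\begin{equation}
\dot U\le-\|e_\gamma\|^2+C\|E\|^2.\label{eqn:U}
\end{equation}
Integrating \eqref{eqn:U} shows that $\|e_\gamma\|^2$ is integrable. Thus $\|z\|^2$ is integrable and has a bounded derivative, so $z\to0$. This proves (i).

For (ii), let $V=V_0+\epsilon U$. By \eqref{eqn:V0} and \eqref{eqn:U},
\[
\dot V\le-\{(k_R(0)-k_0)c_1^2-\epsilon C\}\|E\|^2-\epsilon\|e_\gamma\|^2.
\]
For a small $\epsilon>0$ depending on $r$, the right hand side is negative-definite in $z$, and $V$ lies between two positive multiples of $\|z\|^2$. Hence $\dot V\le-2\sigma V$ for some $\sigma>0$, and (ii) follows. \hfill$\blacksquare$

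\subsection{Proof of Theorem \ref{thm:four}}

Call the landmarks \emph{ambiguous} if there are positions $p_\pm$ and a rotation $Q\ne I$ such that each $x_k-p_+$ is a positive multiple of $Q(x_k-p_-)$. Vehicles at rest at $(Q,p_+)$ and $(I,p_-)$, with the same bias, then have identical measurements for all time. Adding landmarks if necessary, it is enough to show that any four are ambiguous.

\emph{Step 1: coplanar landmarks.} In Cartesian coordinates $(\xi,\eta)$ on their plane, a nontrivial combination of $\xi^2-\eta^2$, $\xi\eta$, $\xi$, $\eta$ and $1$ vanishes at the four landmarks. After a rigid change of coordinates, they satisfy $\xi\eta=h$ for a constant $h$. (If the combination is affine, they are collinear, and we take $h=0$.) For $p_\pm=\pm(1/\epsilon,h\epsilon)$,
\[
x_k-p_\pm=(1\mp\epsilon\xi_k)\,(\mp1/\epsilon,\ \eta_k).
\]
For small $\epsilon>0$ the scalar factors are positive, and the two vectors differ by a half turn about the $\eta$ axis. So the landmarks are ambiguous.

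Any two landmarks satisfy $\xi\eta=0$ in a vertical plane, for suitable coordinates with a vertical $\eta$ axis. The half turn then preserves gravity, which proves the last statement of the theorem. From now on, the four landmarks are not coplanar.

\emph{Step 2: horopters.} Use right-handed Cartesian coordinates $(\zeta,\eta)\in\mathbb C\times\Re$, with any origin and unit of length, whose $\eta$ axis has direction $e$. A \emph{horopter with axis $e$} consists of its \emph{center} $(1,0)$ and the points that satisfy
\begin{equation}
\zeta=\frac{\rho+\ii}{\rho-\ii},\qquad\rho\,\eta=h\label{eqn:horo}
\end{equation}
for some $\rho\in\Re$, where $h$ is a real constant. For $h=0$, it is a circle together with a line that meets the circle and is normal to its plane. The center is then the point of the circle opposite to that line.

Let $p_\pm=\big(\frac{1\pm\ii\epsilon}{1\mp\ii\epsilon},\pm h\epsilon\big)$. For a point satisfying \eqref{eqn:horo},
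\[
(\zeta,\eta)-p_\pm=(1\mp\epsilon\rho)\left(\frac{2\ii}{(\rho-\ii)(1\mp\ii\epsilon)},\ \eta\right).
\]
The two vectors on the right differ by the rotation about $e$ through $2\arctan\epsilon$. Taking $\epsilon>0$ small, we conclude that landmarks on a horopter are ambiguous unless one of them is its center.

\emph{Step 3: the landmarks lie on a horopter.} Write $u\odot v=\frac12(uv^T+vu^T)$, and define
\begin{align*}
A&=(x_1-x_2)\odot(x_3-x_4),\\
B&=(x_1-x_3)\odot(x_2-x_4).
\end{align*}
Their ranges are different planes, so they are linearly independent. For $C=\alpha A+\beta B$, let $D=\frac12(\tr C)I-C$. As $\det D$ is a real cubic form in $(\alpha,\beta)$, it vanishes at some $(\alpha,\beta)\ne(0,0)$. Fix any such root.

Each face normal $f$ of the tetrahedron satisfies $f^TCf=0$, and these normals span $\Re^3$. Since $C\neq0$, it is indefinite. If $D$ has eigenvalues $0,\delta_1,\delta_2$, then $C=(\tr D)I-D$ has eigenvalues $\delta_1+\delta_2,\delta_2,\delta_1$. Thus $\delta_1\delta_2<0$, so $D=e\odot e'$ for some linearly independent $e,e'$, and
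\[
C=(e\cdot e')I-e\odot e'.
\]
We show that $e$ is the axis of a horopter through the landmarks. By symmetry, so is $e'$.

Scale $e$ to unit length, complete it to a right-handed orthonormal basis $m_1,m_2,e$, and let $m=m_1+\ii m_2$. Then $m^TCm=0$ and $e^TCe=0$. With $\zeta_k=m^Tx_k$ and $\eta_k=e^Tx_k$, this means that
\begin{equation}
\alpha(\zeta_1-\zeta_2)(\zeta_3-\zeta_4)+\beta(\zeta_1-\zeta_3)(\zeta_2-\zeta_4)=0,\label{eqn:cross}
\end{equation}
and that the $\eta_k$ satisfy the same equation. The second product in \eqref{eqn:cross} minus the first equals $(\zeta_1-\zeta_4)(\zeta_2-\zeta_3)$. Also, the $\zeta_k$ are not collinear, as the landmarks are not coplanar.

Suppose first that $\alpha\beta(\alpha+\beta)=0$. Then one of these three products vanishes for both $\zeta$ and $\eta$. The landmarks are distinct, so after relabeling, $\zeta_1=\zeta_2$ and $\eta_3=\eta_4$. The circle through $\zeta_1,\zeta_3,\zeta_4$ at height $\eta_3$, with the line $\zeta=\zeta_1$, is the required horopter.

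Otherwise, four numbers satisfying \eqref{eqn:cross} either are distinct, with a real cross ratio fixed by $(\alpha,\beta)$, or include three equal numbers. Thus the $\zeta_k$ are distinct and lie on a circle. If three $\eta_k$ coincide, we again obtain a horopter with $h=0$. If not, the $\eta_k$ and the $\zeta_k$ have the same cross ratio. A M\"obius map $\phi$ then sends each $\eta_k$ to $\zeta_k$, and it sends $\Re\cup\{\infty\}$ onto the circle. Choose the coordinates so that this is the unit circle, $\phi(\infty)=-1$ and $\phi(0)=1$. Then $\phi(\eta)=(h+\ii\eta)/(h-\ii\eta)$ for a real $h\ne0$. Each landmark is the center, or satisfies \eqref{eqn:horo} with $\rho=h/\eta$.

\emph{Step 4: some center is not a landmark.} Suppose, to the contrary, that every horopter through the landmarks has a landmark as its center. Take one, with axis $e$ and center $x_4$, say. Let $y_k=x_k-x_4$ for $k\le3$. By \eqref{eqn:horo},
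\[
\rho_ky_k-e\times y_k=(2\ii,h)
\]
is independent of $k$. Hence $e\times(y_j-y_k)$ lies in the span of $y_j,y_k$, and $e$ is orthogonal to $(y_j-y_k)\times(y_j\times y_k)$. The latter is a nonzero multiple of the vector from $x_4$ to the nearest point of the line $x_jx_k$.

The three nearest points therefore lie in two different planes: the plane of $x_1,x_2,x_3$, and the plane through $x_4$ normal to $e$. So they are collinear. They do not all coincide, and hence the center $x_4$ determines $e$ up to sign.

Let $x_4'$ be the orthogonal projection of $x_4$ on the plane of $x_1,x_2,x_3$. The same three points are the feet of the perpendiculars from $x_4'$ to the sides of that triangle. By the Simson line theorem~\cite[Section 2.5]{Coxeter}, such feet are collinear only if $x_4'$ is on the circumcircle. This circle and the line $x_4x_4'$ form a horopter through the landmarks. Its center must be a landmark, say $x_1$, which is opposite to $x_4'$ on the circle. The midpoint of $x_1x_4$ is then equidistant from all four landmarks, so $x_1x_4$ is a diameter of the circumscribed sphere.

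We have shown that every center is an endpoint of an edge that is a diameter. Such an edge exists by Step 3. It is unique, because two diameters are coplanar. Consequently, there are at most two axes, up to sign.

Now take the circumscribed sphere as the unit sphere, and choose coordinates with
\[
x_1=-x_4=\nu,\quad x_2=(p,q,0),\quad x_3=(p,-q,0).
\]
Non-coplanarity gives $pq\nu_3\ne0$. The span of $A$ and $B$ consists of the matrices
\[
C=a\{\nu\nu^T-\mathrm{diag}(p^2,-q^2,0)\}+2\tau\,\nu\odot e_2,
\]
where $e_2=(0,1,0)$. For $a=1$,
\begin{align*}
D&=\mathrm{diag}(1+\tau\nu_2,\ \tau\nu_2+\tau^2,\ q^2+\tau\nu_2)\\
&\quad-(\nu+\tau e_2)(\nu+\tau e_2)^T.
\end{align*}
Expanding the determinant and using homogeneity,
\begin{align*}
\det D=-(\tau+a\nu_2)\{&\nu_2\tau^2+(q^2+\nu_2^2+p^2\nu_3^2)a\tau\\
&+\nu_2q^2a^2\}.
\end{align*}
The quadratic factor has positive discriminant, since $q^2+\nu_2^2+p^2\nu_3^2>2|q\nu_2|$. So there are two non-proportional real roots, and each gives two axes by Step 3.

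An axis shared by both roots would satisfy $m^TAm=m^TBm=0$. Then three of the $\zeta_k$ would coincide, which is impossible. Hence there are at least four axes, a contradiction. Some horopter through the landmarks therefore has no landmark at its center, and Step 2 completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hull}}

Let $\lambda_1,\ldots,\lambda_4$ be the barycentric coordinates of $x$. They are nonzero, and we let $N_+\ge1$ be the number of positive ones. With $y_i=x_i-x$, the balanced weights are $w_i=a\lambda_ir_i$ for $a\in\Re$, and
\[
G(w)=aH,\qquad H=\sum_i\lambda_iy_iy_i^T.
\]
The map $(v_0,v)\mapsto(v_0+v\cdot y_i)_{i=1}^4$ is an isomorphism of $\Re^4$, and
\[
\sum_i\lambda_i(v_0+v\cdot y_i)^2=v_0^2+v^THv.
\]
By the law of inertia, $H$ has $N_+-1$ positive and $4-N_+$ negative eigenvalues. Since $\det M(w)=a^3\det H$, the normalization determines $a$. It is positive for even $N_+$ and negative for odd $N_+$.

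For $N_+=4,1,2,3$, the number of negative $w_i$ is therefore $0,1,2,3$, respectively. The matrix $G(w)$ is positive-definite in exactly the first two cases. The case $N_+=4$ means that $x$ is interior to the tetrahedron of the landmarks. The case $N_+=1$, with $\lambda_1>0$ say, means that
\[
x_1=\frac{1}{\lambda_1}\Big(x+\sum_{i>1}|\lambda_i|x_i\Big)
\]
is interior to the tetrahedron of $x,x_2,x_3,x_4$. This proves the equivalence. Finally, $M(w)=G(w)R$ is a polar decomposition when $G(w)$ is positive-definite. \hfill$\blacksquare$

\end{document}
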